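# How Many Lifting Functions Branch-and-Cut Needs and When They Shrink the Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequence-independent lifting strengthens a cover cut using a superadditive function chosen from the cover alone. The standard choice is due to Gu, Nemhauser, and Savelsbergh (GNS). Prasad, Vitercik, Balcan, and Sandholm recently added a piecewise-constant (PC) alternative. We determine how many functions a solver needs. For knapsacks with $n$ items and capacity at most $B$, where $B\ge n^n$, the answer is $B^{\Theta(n)}$ per cover. A suitable list of $B^{4n}$ functions implies every sequence-independent lifting. For every list of $B^{n/416}$ functions, there is a problem that one omitted cut solves at the root, while branch-and-cut with the whole list needs $2^{\Omega(n)}$ nodes. We also show that each of GNS and PC lifting can be exponentially better than the other, which answers an open question of Prasad et al. Finally, for every piecewise-linear lifting function of the form proposed by Gu et al., we determine the worst-case number of nodes needed to recover its cut from GNS cuts. The exponent is exact up to an additive term linear in the number of pieces.

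## 1 Introduction

Lifted cover cuts are among the basic cutting planes of integer programming solvers. They are derived from a single knapsack constraint, with feasible set
$$P=\Big\{x\in\{0,1\}^n:\sum_{j=1}^n a_jx_j\le b\Big\},$$
where the weights are integers with $0<a_j\le b$. A *minimal cover* is an inclusion-minimal set $C$ of items whose total weight exceeds $b$. A *lifting* of $C$ is an inequality
$$\sum_{j\in C}x_j+\sum_{j\notin C}\alpha_jx_j\le |C|-1,\qquad \alpha_j\ge0, \tag{1}$$
that is valid for $P$. Sequential lifting maximizes the coefficients one at a time. Sequence-independent lifting sets $\alpha_j=g(a_j)$ for a superadditive function $g$ computed from the cover.

Gu et al. [9] gave one such function, and Prasad et al. [16] gave a second that is incomparable with it. We ask whether this list can be completed, and how the choice of function affects the size of the branch-and-cut tree. We give (i) a tight bound, up to a constant factor in the exponent, on the number of functions needed; (ii) exponential separations between the two known functions in both directions; and (iii) a formula for how many nodes a given function can save.

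### 1.1 Preliminaries on lifting schemes and branch-and-cut

Let $C=\{1,\dots,t\}$ with $a_1\ge\dots\ge a_t$. For $0\le h\le t-1$ put
$$M_h=a_2+\dots+a_{h+1},\qquad \sigma=b-M_{t-1},\qquad \rho=\max\{0,a_2-\sigma\}.$$
In the notation of [9, 16], $\sigma=\mu_1-\lambda$ and $\rho=\rho_1$. The *exact lifting function* of $C$ is
$$f(z)=\min\{h: z\le\sigma+M_h\},\qquad 0\le z\le b.$$
Inequality (1) is valid if and only if $\sum_{j\in Q}\alpha_j\le f(\sum_{j\in Q}a_j)$ for every set $Q$ outside $C$ that fits in the knapsack (see Balas [4]).

A *lifting function* is a function $g$ on $[0,b]$ with $0\le g\le f$ and $g(z_1+z_2)\ge g(z_1)+g(z_2)$. It is nondecreasing, and $\alpha_j=g(a_j)$ gives a lifting [17]. Nonnegativity is no restriction, since $g(z)$ can be replaced by $\max\{0,\sup_{u\le z}g(u)\}$.

Call $\delta(z)=M_{f(z)}-z$ the *deficit* of $z$. If $\rho>0$, then $-\sigma\le\delta(z)<\rho$. Gu et al. proposed functions of the form
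$$g_w(z)=f(z)-w(\delta(z)),\qquad\text{where } w(u)=0\text{ for }u\le0 .$$
*GNS lifting* takes $w(u)=u/\rho$ on $(0,\rho)$, and $g_w=f$ if $\rho=0$. This is a lifting function for every minimal cover [9].

Call a cover *eligible* if $\sigma\ge\rho>0$. *PC lifting* [16] takes $w=1/2$ on $(0,\rho)$ for eligible covers and uses GNS lifting otherwise. Prasad et al. also put $w(0)=1/2$, which gives a slightly weaker cut. Our results on PC lifting hold under either convention.

**Schemes and trees.** A *lifting scheme* $\mathcal G$ assigns a set of lifting functions to each minimal cover. The set may depend arbitrarily on the capacity and on the weights in the cover, but on nothing else.

A *$\mathcal G$-tree* is a branch-and-cut tree that branches on variables. The *residual knapsack* of a node consists of its free items and the remaining capacity. Items that no longer fit are fixed to 0. The LP of a node contains the knapsack constraint, the bounds, and the fixings. It also contains every cut that $\mathcal G$ produces from any minimal cover of the residual knapsack of any ancestor. Here a node counts as its own ancestor.

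In a *$\mathcal G^+$-tree*, the LP additionally contains all liftings of these covers that have integer coefficients. This includes sequential lifting in every order.

A tree *proves* an inequality if the LP of every leaf implies it. It *solves* $\max\{c^\top x:x\in P\}$ if it proves $c^\top x\le\mathrm{OPT}$. It *closes an $\varepsilon$ fraction of the gap* if it proves $c^\top x\le \mathrm{LP}-\varepsilon(\mathrm{LP}-\mathrm{OPT})$, where $\mathrm{LP}$ is the root value without cuts.

### 1.2 Our contributions

In Section 2 we show that $g_w$ is a lifting function on eligible covers whenever $w$ is nondecreasing and subadditive with $w(\rho)=1$. Subadditivity is in general necessary. This supplies the functions used in the rest of the paper.

Section 3 contains our main result, Theorem 3.1. *To avoid an exponential loss against a single sequence-independent cut, a scheme needs $B^{\Theta(n)}$ functions per cover.* For comparison, there are only $B^n$ weight vectors with entries at most $B$. Every scheme whose size is polynomial in the capacity already fails on problems with polynomially bounded data.

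In the same section we answer the open question in [16, Section 2.1]. One PC cut can solve a problem at the root while GNS lifting needs exponentially many nodes to close any fixed fraction of the gap. The same holds with the roles exchanged.

In Section 4 we attach an explicit number $\kappa$ to each $w$ with $K$ linear pieces. Recovering the $g_w$-cut with GNS cuts and branching takes $n^{\kappa\pm O(K)}$ nodes in the worst case. For PC lifting, $\kappa=2\sigma/(\sigma-\rho+2)$. So a PC cut can be superpolynomially hard to recover only when the eligibility condition $\sigma\ge\rho$ is nearly tight.

### 1.3 Related work

Gu et al. [9] claimed that on eligible covers any nondecreasing $w$ with $w(u)+w(\rho-u)=1$ can be used. Prasad et al. [16] refuted this and proved it for linear $w$. Further superadditive functions for covers appear in [14, 15]. On covers with equal weights, the GNS function is the mixed-integer rounding function, and the PC function is a case of the strengthened Chvátal–Gomory function of Letchford and Lodi [13]. Our transfer from equal to unequal weights is in the spirit of mingling [2, 3]. The description of valid inequalities by subadditive functions is classical; see [1].

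Our lower bounds exhibit a fractional point at every shallow node, following Jeroslow [12] and Chvátal [7]. Gu et al. [8] and Hunsaker and Tovey [11] give knapsack problems that stay exponentially hard after lifted cover cuts are added. Those results do not separate one lifting method from another. Basu et al. [5] separate cutting from branching, and Cheng and Basu [6] separate two prescribed sets of root cuts. Both use products of many small gadgets. Our problems have a single constraint, and the weaker method may use all of its cuts at every node. We know of no earlier lower bound on the number of lifting functions.

## 2 Lifting functions from subadditive profiles

Fix an eligible cover and write $a=a_2=\sigma+\rho\ge2\rho$. A *profile* is a nondecreasing subadditive function $w:[0,\rho]\to[0,1]$ with $w(0)=0$ and $w(\rho)=1$. We extend it by 0 to the left and by 1 to the right. By monotonicity, the extension is subadditive on $\mathbb R$. Since $\lceil\rho/u\rceil w(u)\ge1$,
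$$w(u)>\frac{u}{2\rho}\ge\frac ua\qquad(0<u\le\rho). \tag{2}$$
Both GNS and PC lifting come from profiles.

**Theorem 2.1.** *For every eligible cover and every profile $w$, the function $g_w$ is a lifting function. Conversely, suppose $t\ge3$, $a_3=a_2$, $w(0)=0$, and $w(\rho)=1$. If $g_w$ is superadditive, then $w$ is subadditive on $[0,\rho]$.*

*Proof.* We have $g_w=\gamma\circ\phi$, where
$$\phi(z)=f(z)a-\delta(z),\qquad \gamma(ha-\delta)=h-w(\delta)\quad(h\in\mathbb Z,\ -\sigma\le\delta<\rho).$$
The function $\gamma$ is nondecreasing and $0\le g_w\le f$. So it suffices to show that $\gamma$ and $\phi$ are superadditive.

The inequality $\gamma(ha-\delta)\ge h-w(\delta)$ holds for every $\delta\le a$. For $\delta<-\sigma$ this follows from monotonicity, and for $\rho\le\delta\le a$ both sides equal $h-1$. If $\delta_1,\delta_2<\rho$, then $\delta_1+\delta_2<a$, so
$$\gamma\big((h_1+h_2)a-\delta_1-\delta_2\big)\ge h_1+h_2-w(\delta_1)-w(\delta_2).$$
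Thus $\gamma$ is superadditive.

Next, $\phi(z)=z+E_{f(z)}$, where $E_h=\sum_{i=3}^{h+1}(a-a_i)$. The summands are nonnegative and nondecreasing. So $E$ is nondecreasing, and $E_{h_1+h_2-1}\ge E_{h_1}+E_{h_2}$ for $h_1,h_2\ge1$. Let $h_i=f(z_i)$. If some $h_i=0$, superadditivity at $(z_1,z_2)$ follows from monotonicity of $E$ and $f$. Otherwise $z_1+z_2>\sigma+M_{h_1-1}+M_{h_2-1}$. The increments of $M$ are nonincreasing, so $f(z_1+z_2)\ge h_1+h_2-1$. Thus $\phi$ is superadditive.

For the converse, let $u_1,u_2>0$ with $u_1+u_2\le\rho$. Then $g_w(a-u_i)=1-w(u_i)$ and $g_w(2a-u_1-u_2)=2-w(u_1+u_2)$, which gives the claim. ∎

**Example 2.2.** The running example of [16] has cover weights $16,14,13,9$ and $b=44$, so $\sigma=8$ and $\rho=6$. Two further items of weights $12$ and $9$ get coefficients $(\frac23,\frac16)$ under GNS lifting and $(\frac12,\frac12)$ under PC lifting. The profile $w(u)=\frac13\lceil 2u/5\rceil$ gives $(\frac23,\frac13)$, which no convex combination of the two dominates.

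## 3 Exponential separations between lifting schemes

We begin with our main result.

**Theorem 3.1.**

1. *Let $d\ge8$ be an integer, let $n$ be a multiple of $52d$, and let $B\ge n^{3d}$. Suppose $\mathcal G$ assigns at most $B^{d/8}$ functions to each cover of capacity at most $B$. Then there is a knapsack problem with $n$ items, at most $d+1$ distinct weights, and capacity at most $B$ with the following properties. One cover cut lifted by a profile solves it at the root. Every $\mathcal G^+$-tree that solves it has $2^{\Omega(n)}$ nodes, with an absolute implied constant.*
2. *Let $n\ge2$ and $B\ge n^n$. There is a scheme with at most $B^{4n}$ functions per cover whose cuts imply the cuts of all lifting functions, for every knapsack with at most $n$ items and capacity at most $B$.*

With $d=n/52$, part 1 rules out $B^{n/416}$ functions per cover, which matches part 2 up to the constant in the exponent. With $d$ a large constant and $B=n^{3d}$, it rules out every scheme of size polynomial in the capacity. In that case the weights and profits are polynomially bounded, and the proof finds the missing cut by a linear program of polynomial size.

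### 3.1 A family of knapsack problems

All our lower bounds use one family. Choose integers $m\ge1$ and $a\ge2\rho>0$, and integer deficits $0<\delta_j<\rho$ for $j=1,\dots,m$. The knapsack has

- $t=25m$ *light* items of weight $a$, with variables $x_i$;
- $m$ *heavy* items of weights $6a-\delta_j$, with variables $y_j$;
- capacity $b=ta-\rho$.

Thus $n=26m$. The light items form an eligible cover with parameters $\rho$ and $\sigma=a-\rho$. Put
$$Y=\sum_j y_j,\qquad v=\sum_i x_i+6Y-(t-1). \tag{3}$$
The knapsack constraint becomes
$$a(v-1)+\rho\le\sum_j\delta_jy_j, \tag{4}$$
and the $g_w$-cut of the light cover becomes $v\le\sum_jw(\delta_j)y_j$.

The *$w$-problem* maximizes $v-\sum_jw(\delta_j)y_j$, which is the left-hand side of the cut (1) minus a constant. Its optimum is 0, attained by taking $t-1$ light items, so the $g_w$-cut solves it at the root. By (2) and (4), its LP value is $\sigma/a$.

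At a node of depth at most $m$, the remaining capacity is at least $18ma$. So every item fits, and every cover contains a light item. We first show that covers containing heavy items are harmless.

**Lemma 3.2.** *Consider a node of depth at most $m$. Let $y\in[0,1]^m$ agree with its fixings, and let $v$ satisfy (4). Assume that $Y\ge1$, that $0\le v\le Y$, and that at most $Y$ light variables are fixed to 0. Give the free light variables the common value for which (3) holds. Then $(x,y)\in[0,1]^n$. At every ancestor, this point satisfies every lifting of every minimal cover that contains a heavy item.*

*Proof.* By (3), $\sum_i(1-x_i)=6Y+1-v$. The free light variables contribute between $4Y+1$ and $6m+1$ to this sum, and there are at least $24m$ of them. So their common value lies in $[0,1]$.

Let $C'$ be a minimal cover at an ancestor that contains a heavy item. We use primes for its parameters. Since $C'$ contains a light item, it exceeds the capacity by at most $a$. Its heaviest item weighs more than $5a$, so $\sigma'>4a$. Hence $f'(a)=0$ and $f'(6a)\le2$. Outside $C'$, any lifting therefore has coefficient 0 on light items and at most 2 on heavy items. It suffices to show that $1-x_i$ sums to at least $2Y+1$ over the light items of $C'$.

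Together with the items fixed to 1 at the ancestor, $C'$ weighs more than $(t-1)a$. Heavy items contribute less than $6ma$, so this set omits at most $6m$ light items. Hence $C'$ contains at least three quarters of the currently free light items. The sum is thus at least $\frac34(4Y+1)\ge2Y+1$. ∎

It remains to handle covers that consist only of light items. Fix an ancestor, and let $Q$ be the set of heavy items fixed to 1 there. Define $\rho'\in(0,a]$ and an integer $\ell\ge0$ by
$$\rho-\sum_{j\in Q}\delta_j=\rho'-\ell a .$$
If $p$ light items are fixed to 1 there, the remaining capacity is $t'a-\rho'$ with $t'=t-p-6|Q|+\ell$. A light minimal cover has $t'$ items, and
$$f'(z)=\min\{h\ge0:z\le(h+1)a-\rho'\}. \tag{5}$$
Any lifting of it has coefficients at most 1 on light items, and coefficients $6-\omega_j$ with $\omega_j\ge0$ on heavy items. By (3), a point that agrees with the fixings satisfies the lifting whenever
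$$v-\ell\le\sum_{j}\omega_jy_j, \tag{6}$$
where $j$ runs over the heavy items that are free at the ancestor. We use three facts about the $\omega_j$.

- For GNS lifting, $\omega_j=\min\{1,\delta_j/\rho'\}$.
- For PC lifting with $\rho'\le a/2$, we have $\omega_j\ge1/2$.
- For an integer lifting, let $Z=\{j:\omega_j=0\}$. Then $\omega_j\ge1$ outside $Z$. Validity for the set $Z$ and (5) give $\sum_{j\in Z}\delta_j<\rho'$.

### 3.2 PC lifting versus GNS lifting

Call a fixing *special* if it sets a heavy variable to 1 or a light variable to 0. Exactly one child of each branching adds a special fixing.

**Lemma 3.3.** *Suppose all deficits equal $\delta$. Let $v\ge1$ be an integer, let $Y=(a(v-1)+\rho)/\delta$, and assume $m\ge4Y$. Consider a node of a $\mathrm{GNS}^+$-tree with depth at most $m/2$ and at most $Y-2$ special fixings. Its LP contains a point with these values of $v$ and $Y$.*

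*Proof.* At least $2Y$ heavy variables are free. Give them a common value so that $\sum_jy_j=Y$. Their total is then at least 2. Constraint (4) is tight, and $Y>2v-1\ge v$, so Lemma 3.2 applies.

We check (6) at an ancestor. Put $v'=v-\ell$ and $Y'=Y-|Q|\ge2$. Then
$$\delta Y'=a(v'-1)+\rho',$$
so the integer $v'$ is at least 1.

For GNS lifting we need $\delta Y'/\rho'\ge v'$ and $Y'\ge v'$. The first follows from $a\ge\rho'$. The second holds because $a>2\delta$ gives $Y'\ge\max\{2,2(v'-1)\}$.

For an integer lifting, $|Z|<\rho'/\delta$. If $v'\ge2$, the right side of (6) is at least $Y'-|Z|>2(v'-1)\ge v'$. If $v'=1$, then $|Z|<Y'\le Y$. So at least half of the currently free heavy items lie outside $Z$, and they contribute at least 1. ∎

**Theorem 3.4.** *Fix $\varepsilon\in(0,1]$. For each statement below, there are knapsack problems with arbitrarily many items $n$ and two distinct weights, both $O(n/\varepsilon)$, for which it holds.*

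1. *One PC cut solves the problem at the root, and every $\mathrm{GNS}^+$-tree that closes an $\varepsilon$ fraction of the gap has $2^{\Omega(n)}$ nodes.*
2. *One GNS cut solves the problem at the root, and every $\mathrm{PC}^+$-tree that closes an $\varepsilon$ fraction of the gap has $2^{\Omega(\varepsilon n)}$ nodes.*

*Proof.* In both parts $k$ is a large integer and $a=2\rho$, so the gap is $1/2$. A node whose LP has a point of value above $(1-\varepsilon)/2$ cannot be a leaf.

For part 1, take the PC profile, $m=8k$, $\rho=\lceil2k/\varepsilon\rceil+1$, and all deficits equal to $\rho-1$. Apply Lemma 3.3 with $v=k$. Then $Y=(2k-1)\rho/(\rho-1)$ lies strictly between $2k-1$ and $2k-1+\varepsilon$. The point has value $k-Y/2>(1-\varepsilon)/2$. So no node of depth at most $2k-3$ is a leaf.

For part 2, take the GNS profile, $m=3k$, $\rho=k$, and all deficits equal to 1. Let $v=1/2$ and $Y=\varepsilon k/3$, and consider a node of depth at most $Y-2$. At least $2k$ heavy variables are free. Give them a common value so that $\sum_j y_j=Y$. Their total is at least 2. The left side of (4) is 0, so Lemma 3.2 applies.

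At every ancestor, $\ell=0$ and $\rho'\le k=a/2$. For PC lifting, the right side of (6) is therefore at least 1. For an integer lifting, $|Z|<k$, so it is again at least 1. The point has value $1/2-\varepsilon/3>(1-\varepsilon)/2$, so the node is not a leaf. ∎

In each part the stronger method uses a single root cut. The separations therefore also hold when cuts are added only to the initial formulation, as in the question of [16]. They show as well that one sequence-independent cut can be exponentially better than all sequential liftings together. The reverse is also possible.

**Proposition 3.5.** *Let $\mathcal G$ contain every lifting function of every cover. There are knapsack problems that one sequentially lifted cover cut solves at the root, while every $\mathcal G$-tree that solves them has $2^{\Omega(n)}$ nodes.*

*Proof.* Let $m\ge2$, $\rho=m+1$, $a=2\rho$, and all deficits equal 1. The objective is $v$. By (4), $v\le0$ is valid for integer points. This inequality gives each heavy item the coefficient $6=f(6a-1)$, so sequential lifting produces it in any order.

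At a node of depth at most $m/4$, apply Lemma 3.2 with $Y=m/2$ and $v=1/8$. At every ancestor $\ell=0$. By (5), any lifting function of a light cover satisfies
$$\rho'g(6a-1)\le f'(6\rho'a-\rho')=6\rho'-1 .$$
Thus $\omega_j\ge1/\rho'\ge1/(2m)$, and the right side of (6) is at least $1/8$. So the node is not a leaf. ∎

### 3.3 Proof of Theorem 3.1

For the lower bound we build a selection of items that is too heavy by exactly one unit. A lifting function remains valid if any selected item is made one unit lighter. It can therefore cut off the selection by a noticeable amount only if it jumps at every selected weight. A bounded monotone function has few jumps, so we can choose weights that defeat every function in the scheme.

*Proof of part 1.* Write $n=52dk$ and $m=2dk$. We prove a lower bound of $2^{\lfloor m/64\rfloor}$ nodes, which is trivial for $m<64$. So assume $m\ge64$, and put
$$N=\Big\lfloor \frac{B}{100m^2}\Big\rfloor,\qquad a=4mN,\qquad \eta=\frac1{2m^d}.$$
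Since $N\ge B/(200m^2)$ and $B^{1/2}\ge n^{d+2}>9600\,m^{d+2}$, we have
$$N>48m^dB^{1/2}. \tag{7}$$
Split the heavy items into $d$ groups of $2k$ items. All items of group $i$ have the same deficit $\delta_i\in\{N+1,\dots,2N\}$, and
$$\rho=1+k\sum_{i=1}^d\delta_i .$$
Then $\delta_i<\rho\le1+mN\le a/2$ and $b<ta\le B$.

*Choosing the deficits.* A minimal cover of items of weight $a$ is determined by the capacity. Let $\mathcal F$ be the set of all functions that $\mathcal G$ assigns to such covers with capacity between $6a$ and $B$. It does not depend on the $\delta_i$, and $|\mathcal F|\le B^{1+d/8}\le B^{d/4}$.

Say that $g\in\mathcal F$ *jumps at* $\delta$ if
$$g(6a-\delta)-g(6a-\delta-1)>\eta .$$
On $[0,6a]$ the function $g$ is nondecreasing with values in $[0,6]$. So it jumps at fewer than $6/\eta=12m^d$ integers.

Choose the $\delta_i$ independently and uniformly. By (7), the probability that a given $g$ jumps at $\delta_i$ for at least $d/2$ indices $i$ is at most
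$$2^d\,(12m^d/N)^{d/2}=(48m^d/N)^{d/2}<B^{-d/4}.$$
We can therefore fix the $\delta_i$ so that every $g\in\mathcal F$ jumps at $\delta_i$ for fewer than $d/2$ indices.

*The profile.* Let
$$U=\Big\{u\in\mathbb Z^d_{\ge0}:\sum_i\delta_iu_i\ge\rho\Big\},\qquad \Pi=\{\theta\in\mathbb R^d_{\ge0}:\theta^\top u\ge1\text{ for all }u\in U\}.$$
Every nonnegative integer vector with $\|u\|_1=m$ lies in $U$. So the constraints with $\|u\|_1\le m$ suffice to define $\Pi$.

The point $(\delta_i/\rho)_i$ lies in $\Pi$ and has $k\sum_i\theta_i<1$. Hence some vertex $\theta$ has this property too. By Cramer's rule and Hadamard's inequality, its coordinates have a common denominator at most $m^d$. Therefore $k\sum_i\theta_i\le1-2\eta$. Define
$$w(s)=\min\Big\{1,\ \min\Big\{\theta^\top u:u\in\mathbb Z^d_{\ge0},\ \sum_i\delta_iu_i\ge s\Big\}\Big\},\qquad 0\le s\le\rho .$$
This function is nondecreasing and subadditive, with $w(0)=0$ and $w(\rho)=1$. So it is a profile, and $w(\delta_i)\le\theta_i$.

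Our instance is the $w$-problem. The $g_w$-cut solves it at the root, and its profits scale to integers at most $6m^d$.

*The fractional points.* Call a node *balanced* if, in each group, at most $k$ variables are fixed to 1 and at most $k$ are fixed to 0. We claim that no balanced node of depth at most $m/32$ is a leaf.

In each group, give the free variables a common value so that the group sums to $k$. Thus $Y=m/2$. Let $v=1-\eta$. The right side of (4) is $\rho-1$, and $a\eta\ge1$ by (7). So (4) holds and Lemma 3.2 applies. The point has value at least $1-\eta-k\sum_i\theta_i\ge\eta>0$.

It remains to check (6). Consider an ancestor at which $q_i$ items of group $i$ are fixed to 1. There $\ell=0$ and $\rho'=1+\sum_i(k-q_i)\delta_i$.

Let $g\in\mathcal F$ be assigned to a light cover of this ancestor, so that $\omega_i=6-g(6a-\delta_i)$ on group $i$. At most $d/16$ groups have $q_i=k$. So there is an index $i_0$ with $q_{i_0}<k$ such that $g$ does not jump at $\delta_{i_0}$.

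Take $k-q_i$ copies of the number $6a-\delta_i$ for each $i$, and let $s=\sum_i(k-q_i)$. Decrease one copy of $6a-\delta_{i_0}$ by 1. This lowers its $g$-value by at most $\eta$, and the numbers now sum to $6sa-\rho'$. By superadditivity and (5),
$$\sum_i(k-q_i)\,g(6a-\delta_i)-\eta\ \le\ f'(6sa-\rho')=6s-1 .$$
This says $\sum_i(k-q_i)\omega_i\ge1-\eta$, which is (6).

Now consider an integer lifting. The set $Z\cup Q$ has total deficit at most $\rho-1$, which is half the total deficit of all heavy items. The other heavy items have total deficit above $mN/2$, so there are more than $m/4$ of them. At the current node, at most $m/32$ of them are fixed, and at most $m/8$ lie in groups with more than $k/2$ variables fixed to 1. At least $3m/32$ items remain, and each has $y_j\ge1/4$ and $\omega_j\ge1$. The right side of (6) is thus at least $3m/128\ge1$. This proves the claim.

*Counting.* A branching at a balanced node has at least one balanced child. Both children are balanced if the variable is light, or if it is among the first $k$ variables of its group to be fixed. So on every balanced path from the root, at least half of the branchings have two balanced children. By the claim, the tree has at least $2^{\lfloor m/64\rfloor}$ nodes at depth $2\lfloor m/64\rfloor$. ∎

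*Proof of part 2.* Fix a cover with capacity $b\le B$, and a vector $z\in\{1,\dots,b\}^n$ of candidate weights for the other items. There are at most $B^n$ such vectors. Consider the polytope
$$T=\{\alpha\in\mathbb R^n_{\ge0}:\alpha^\top u\le f(z^\top u)\text{ for all }u\in\mathbb Z^n_{\ge0}\text{ with }z^\top u\le b\}.$$
It contains $(g(z_j))_j$ for every lifting function $g$. Conversely, for $\alpha\in T$, the function
$$g_\alpha(s)=\max\{\alpha^\top u:u\in\mathbb Z_{\ge0}^n,\ z^\top u\le s\}$$
is a lifting function with $g_\alpha(z_j)\ge\alpha_j$. It therefore suffices to include $g_\alpha$ for every $z$ and every vertex $\alpha$ of $T$.

Apart from nonnegativity, $T$ is defined by the inequalities $\alpha^\top u\le h$, where $0\le h<t$ and $u$ is a vertex of
$$\operatorname{conv}\{u\in\mathbb Z^n_{\ge0}:z^\top u\le\sigma+M_h\}.$$
We count these vertices by the argument of Hayes and Larman [10]. Partition the range of each coordinate into $\{0\}$ and the intervals $[2^i,2^{i+1})$. Suppose two distinct feasible points $u,u'$ lie in the same box, with $z^\top u\le z^\top u'$. Then $2u-u'$ is feasible, so $u$ is not a vertex. Hence there are at most $(2+\log_2B)^n$ vertices for each $h$.

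It follows that $T$ has at most $(2n)^n(2+\log_2B)^{n^2}$ vertices. Since $B^{1/n}\ge n\ge2$, we have $2+\log_2B\le B^{2/n}$ and $(2n)^n\le B^2$. The scheme has at most $B^{3n+2}\le B^{4n}$ functions per cover. ∎

*Remark.* When profits are integers, solvers also prune a node whose LP value is below $\mathrm{OPT}+1$. Our lower bounds for solving a problem survive this rule. Multiply the objective by a large integer and add $x_1$. The same cut and the bound $x_1\le1$ solve the new problem at the root, while our fractional points exceed its optimum by more than 1.

## 4 How many nodes a lifting function saves

We now fix one function and ask how much branching is needed to replace its cut by GNS cuts. Fix an eligible cover, and let $a=a_2=\sigma+\rho$. A profile has *$K$ pieces* if $[0,\rho]$ can be partitioned into $K$ intervals, possibly single points, on each of which it is affine. Define
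$$\kappa=\max\Big\{\frac{\sigma}{a\,w(\delta)-\delta}\ :\ \delta\in\{1,\dots,\rho-1\},\ w(\delta)<\frac\delta\rho\Big\},$$
with $\kappa=0$ if the set is empty. The maximum runs over the deficits at which $w$ gives a larger coefficient than GNS lifting. The denominators are positive by (2).

**Theorem 4.1.** *Let $w$ be a profile with $K$ pieces.*

1. *For every $n$-item knapsack and every cover with parameters $\sigma,\rho$, some GNS-tree with at most $n^{\kappa+2K+3}$ leaves proves the $g_w$-cut.*
2. *For fixed $\sigma,\rho,w$ and arbitrarily large $n$, there are an $n$-item knapsack and a cover with these parameters such that every $\mathrm{GNS}^+$-tree proving the $g_w$-cut has $\Omega(n^{\kappa-3K-3})$ nodes.*

The PC profile has three pieces. For $\rho\ge3$, the maximum defining $\kappa$ is attained at $\delta=\rho-1$. This gives the following.

**Corollary 4.2.** *For fixed $\sigma\ge\rho\ge3$, the worst-case size of the smallest GNS-tree that proves a PC cut is*
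$$n^{\frac{2\sigma}{\sigma-\rho+2}\pm O(1)} .$$
*In particular, if $\sigma\ge(1+\varepsilon)\rho$, then $n^{2/\varepsilon+O(1)}$ nodes always suffice.*

The number of pieces enters through the next lemma.

**Lemma 4.3.** *Let $\delta,r\in(0,\rho]$ with $w(\delta)/\delta<w(r)/r$. Then no piece contains both $i\delta$ and $(i+1)\delta$ for an integer $0\le i\le r/\delta$.*

*Proof.* Suppose some piece does. By subadditivity, $w(s)\le s\,w(\delta)/\delta$ at both points, and hence on the interval between them. Write $r$ as a point of this interval plus a nonnegative integer multiple of $\delta$. Subadditivity gives $w(r)\le r\,w(\delta)/\delta$, a contradiction. ∎

*Proof of Theorem 4.1, part 2.* Assume $\kappa>3K+3$, since otherwise the bound is trivial. Use the family of Section 3.1, with all deficits equal to a value $\delta$ that attains $\kappa$. For an integer $v\ge1$ put $Y_v=(av-\sigma)/\delta$. The point of Lemma 3.3 violates the cut by
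$$v-w(\delta)Y_v=\frac\sigma a\Big(1-\frac{Y_v}\kappa\Big).$$
This is positive for $v=1$, because $Y_1=\rho/\delta$ and $w(\delta)<\delta/\rho$. Take the largest $v$ with $Y_v<\kappa$.

We claim that $Y_v\ge\kappa-3Y_1$. If $a\le3\rho$, this follows from $Y_{v+1}\ge\kappa$ and $Y_{v+1}-Y_v=a/\delta\le3Y_1$. If $a>3\rho$, then (2) gives $\kappa<2Y_1(a-\rho)/(a-2\rho)<4Y_1$, and the claim follows from $Y_v\ge Y_1$.

Lemma 4.3 with $r=\rho$ shows that the multiples of $\delta$ in $[0,\rho]$ lie in distinct pieces. So $Y_1<K$ and $Y_v>\kappa-3K$. By Lemma 3.3, for large $m$ the tree has at least
$$\binom{\lfloor m/2\rfloor}{\lfloor Y_v\rfloor-2}=\Omega(n^{\kappa-3K-3})$$
nodes. ∎

For the upper bound, let $J$ be the set of items $j\notin C$ with $h_j:=f(a_j)\ge1$, and put $\delta_j=\max\{0,\delta(a_j)\}$. The cut has coefficient $h_j-w(\delta_j)$ for $j\in J$, and coefficient 0 for the other items outside $C$.

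Consider a node reached by branching only on $J$. Let $Q\subseteq J$ be the items fixed to 1, and let $F\subseteq J$ be the free ones. Define $r\in(0,a]$ and an integer $\ell\ge0$ by $\rho-\sum_{j\in Q}\delta_j=r-\ell a$, and put
$$H=\sum_{j\in Q}h_j-\ell,\qquad \beta=1+\ell-\sum_{j\in Q}w(\delta_j),$$
$$V=\sum_{i\in C}x_i+\sum_{j\in F}h_jx_j-(t-1-H),\qquad D=\sum_{j\in F}\delta_jx_j .$$
At this node the cut reads
$$V\le1-\beta+\sum_{j\in F}w(\delta_j)x_j . \tag{8}$$
The next lemma describes what GNS cuts imply there. We prove it in Appendix A.

**Lemma 4.4.** *Suppose $Q$ fits in the knapsack and contains an item at least as heavy as every item of $F$. Then $\beta\le w(r)$. Moreover, further branching splits the node into at most $n$ leaves, each of whose LPs implies*
$$V\le\min\Big\{\frac Dr,\ 1+\frac{D-r}{a}\Big\}. \tag{9}$$

*Proof of Theorem 4.1, part 1.* First branch on the items of $J$ in order of decreasing weight, until one is fixed to 1. If all are fixed to 0, the root GNS cut of $C$ implies the desired cut. At all other nodes from then on, either the LP is infeasible or Lemma 4.4 applies.

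Call $j\in F$ *critical* if $w(\delta_j)<\beta\delta_j/r$. Suppose no item is critical, and let $\tau=\max\{\beta/r,1/a\}$. By (2), the right side of (8) is at least $1-\beta+\tau D$. If $D\le r$, this is at least $D/r$, because $\beta\le1$. If $D\ge r$, it is at least $1+(D-r)/a$. So (9) implies (8), and Lemma 4.4 finishes the node.

While the node is feasible and has a critical item, continue as follows. If some $j\in F$ has $w(\delta_j)<\delta_j/\rho$, branch on it (type 1). Otherwise branch on a critical item (type 2). On every path, all type 1 branchings precede all type 2 branchings. We count how many of each can fix a variable to 1.

For type 1, the definitions give
$$a\beta-r=\sigma-\sum_{j\in Q}\big(a\,w(\delta_j)-\delta_j\big).$$
Every term of the sum is nonnegative, and each type 1 item contributes at least $\sigma/\kappa$. After $\lceil\kappa\rceil$ such items, $\beta/r\le1/a$, so no item is critical by (2).

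For type 2, all free items satisfy $w(\delta_j)\ge\delta_j/\rho$. A critical item therefore exists only if $r<\rho$, and it satisfies $w(\delta_j)/\delta_j<\beta/r\le w(r)/r$. Fixing it to 1 replaces $r$ by $r-\delta_j$ if $\delta_j<r$. Otherwise it replaces $r$ by $r-\delta_j+a>\rho$, and the process stops. So the values of $r$ at which these fixings occur form a decreasing sequence in $(0,\rho)$.

Suppose three consecutive values $r$, $r'=r-\delta$, and $r'-\delta'$ lie in one piece.

- If $\delta'\ge\delta$, the piece contains $[r-2\delta,r]$. This contradicts Lemma 4.3 for $(\delta,r)$ with $i=\lfloor r/\delta\rfloor-1$.
- If $\delta'<\delta$, the piece contains $[r'-\delta',r'+\delta']$. This contradicts Lemma 4.3 for $(\delta',r')$ with $i=\lfloor r'/\delta'\rfloor$.

Hence the sequence has at most $2K$ terms.

Each path fixes at most $1+\lceil\kappa\rceil+2K$ items of $J$ to 1, and these items determine the path. So there are at most $n^{\kappa+2K+2}$ paths. Lemma 4.4 multiplies the number of leaves by at most $n$. ∎

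## 5 Conclusions and future research

No short list of lifting functions captures the power of sequence-independent lifting. A list that avoids exponential losses must have size a constant power of the number of possible weight vectors. This applies to every rule that selects from a fixed list, including a learned one, because our lower bounds give the solver all cuts of the list at once. A short list can avoid the loss only if its functions depend on more than the cover, for example on the weights being lifted.

These are worst-case results for variable branching and cuts of the form (1). They do not cover down-lifting or general disjunctions, and extending them in either direction is open. In Theorem 3.1 we guarantee only a surviving gap of $n^{-O(d)}$. It would be useful to know how many functions are needed to close a constant fraction of the gap that the best function closes. Finally, Theorem 4.1 treats one cut at a time. We do not know whether many cuts with bounded $\kappa$ and $K$, all from one knapsack constraint, can together save exponentially many nodes.

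## References

1. J. Aráoz, L. Evans, R. Gomory, and E. Johnson. Cyclic group and knapsack facets. *Mathematical Programming* 96, 2003.
2. A. Atamtürk and O. Günlük. Mingling: mixed-integer rounding with bounds. *Mathematical Programming* 123, 2010.
3. A. Atamtürk and K. Kianfar. $n$-step mingling inequalities: new facets for the mixed-integer knapsack set. *Mathematical Programming* 132, 2012.
4. E. Balas. Facets of the knapsack polytope. *Mathematical Programming* 8, 1975.
5. A. Basu, M. Conforti, M. Di Summa, and H. Jiang. Complexity of branch-and-bound and cutting planes in mixed-integer optimization. *Mathematical Programming* 198, 2023.
6. H. Cheng and A. Basu. Theoretical challenges in learning for branch-and-cut. arXiv:2601.23249, 2026.
7. V. Chvátal. Hard knapsack problems. *Operations Research* 28, 1980.
8. Z. Gu, G. Nemhauser, and M. Savelsbergh. Lifted cover inequalities for 0-1 integer programs: complexity. *INFORMS Journal on Computing* 11, 1999.
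9. Z. Gu, G. Nemhauser, and M. Savelsbergh. Sequence independent lifting in mixed integer programming. *Journal of Combinatorial Optimization* 4, 2000.
10. A. Hayes and D. Larman. The vertices of the knapsack polytope. *Discrete Applied Mathematics* 6, 1983.
11. B. Hunsaker and C. Tovey. Simple lifted cover inequalities and hard knapsack problems. *Discrete Optimization* 2, 2005.
12. R. Jeroslow. Trivial integer programs unsolvable by branch-and-bound. *Mathematical Programming* 6, 1974.
13. A. Letchford and A. Lodi. Strengthening Chvátal–Gomory cuts and Gomory fractional cuts. *Operations Research Letters* 30, 2002.
14. A. Letchford and G. Souli. On lifted cover inequalities: a new lifting procedure with unusual properties. *Operations Research Letters* 47, 2019.
15. H. Marchand, A. Martin, R. Weismantel, and L. Wolsey. Cutting planes in integer and mixed integer programming. *Discrete Applied Mathematics* 123, 2002.
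16. S. Prasad, E. Vitercik, M.-F. Balcan, and T. Sandholm. New sequence-independent lifting techniques for cutting planes and when they induce facets. arXiv:2401.13773, 2024. Conference version in IJCAI 2025.
17. L. Wolsey. Valid inequalities and superadditivity for 0-1 integer programs. *Mathematics of Operations Research* 2, 1977.

## Appendix A: Proof of Lemma 4.4

We use the superadditive functions $\gamma$ and $\phi$ from the proof of Theorem 2.1. By the definitions of $r$ and $H$,
$$\sum_{j\in Q}(h_ja-\delta_j)=Ha-(\rho-r),\qquad -\sigma\le\rho-r<\rho .$$
Superadditivity of $\gamma$ gives $\sum_{j\in Q}(h_j-w(\delta_j))\le H-w(\rho-r)$. Hence $\beta\le1-w(\rho-r)\le w(r)$, which is the first assertion.

**Reduction to two inequalities.** Put
$$z=\sum_{j\in Q}a_j,\qquad H^*=f(z),\qquad s=\sigma+\delta(z),\qquad c=a_{H^*+1}.$$
By the assumption on $Q$, we have $H^*\ge1$ and $H^*\ge h_j$ for all $j\in F$. Also $0\le s<c\le a$, and the remaining capacity is $s+a_{H^*+2}+\dots+a_t$.

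Since $\phi(a_j)\ge h_ja-\delta_j$, superadditivity of $\phi$ gives $H^*a-(s-\sigma)\ge Ha-(\rho-r)$. That is,
$$s+r\le(H^*-H+1)\,a . \tag{10}$$
In particular $H^*\ge H$. Let $V^*=V+H^*-H$. We will show that every leaf implies
$$V^*\le\sum_{j\in F}\min\Big\{1,\frac{\delta_j}{a-s}\Big\}x_j \tag{11}$$
and
$$aV^*\le s+D . \tag{12}$$
These imply (9). Indeed, (10) and (12) give $aV\le a-r+D$. If $H^*=H$, then $a-s\ge r$ by (10), and (11) gives $V\le D/r$. If $H^*>H$, then (12) gives $V\le D/a\le D/r$.

**The knapsack constraint.** For $j\in F$, the bound $h_j\le H^*$ gives
$$a_j\ge M_{h_j}-\delta_j\ge a-\delta_j+(h_j-1)c . \tag{13}$$
Also $a_i\ge c$ for $i\le H^*+1$. Substituting these bounds in the residual knapsack constraint and rearranging yields
$$cV^*+\sum_{i=H^*+2}^{t}(c-a_i)(1-x_i)\le s+D-(a-c)\sum_{j\in F}x_j . \tag{14}$$
Every term of the sum on the left is nonnegative.

Let $p\le t$ be the largest index with $a_p\ge c-s$, so $p\ge H^*+1$. Branch on $x_{p+1},\dots,x_t$ in turn, stopping as soon as one is fixed to 0. This creates at most $n$ leaves.

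**Leaves with some $x_i=0$, $i>p$.** Here $c-a_i>s$, so (14) gives
$$V^*\le\sum_{j\in F}\frac{\delta_j-(a-c)}{a-(a-c)}\,x_j\le\frac Da .$$
This implies both (11) and (12).

**The leaf with $x_{p+1}=\dots=x_t=1$.** It suffices to prove (11). Indeed, (11) gives $V^*\le\sum_{j\in F}x_j$, and adding $a-c$ times this inequality to (14) gives (12). At this leaf the remaining capacity is $s+a_{H^*+2}+\dots+a_p$, and
$$V^*=\sum_{i=1}^px_i+\sum_{j\in F}h_jx_j-(p-1-H^*).$$
Items that do not fit are fixed to 0 and can be ignored.

Suppose first that $p=H^*+1$. The remaining capacity is $s<c$, so $x_1=\dots=x_p=0$. By (13), an item of $F$ that fits has $h_j=1$ and $\delta_j\ge a-s$. So (11) holds.

Now suppose $p\ge H^*+2$. The set $C'=\{H^*+1,\dots,p\}$ exceeds the remaining capacity by $c-s\in(0,a_p]$, so it is a minimal cover. With $c'=a_{H^*+2}\le c$, its parameters satisfy
$$\sigma'=s,\qquad \rho'=\max\{0,c'-s\},\qquad M'_h\le hc' .$$
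Let $f'$ and $g'$ be its exact and GNS lifting functions. Since $c>s$ and $c\ge c'$, we have $g'(c)\ge1$. So the items $1,\dots,H^*$ get coefficients at least 1. By (13) and superadditivity, $g'(a_j)\ge h_j-1$ for every $j\in F$.

Finally, let $j\in F$ have $\delta_j<a-s$. Then (13) gives $a_j>s+(h_j-1)c'$, so $f'(a_j)\ge h_j$. Either $g'(a_j)\ge h_j$, or $f'(a_j)=h_j$ and $a_j$ has a positive deficit with respect to $C'$. In the second case $\rho'=c'-s>0$, and by (13) the deficit is at most $h_jc'-a_j\le\delta_j-(a-c')$. Hence
$$g'(a_j)\ge h_j-\frac{\delta_j-(a-c')}{(a-s)-(a-c')}\ge h_j-\frac{\delta_j}{a-s}.$$
The GNS cut of $C'$ has right-hand side $p-1-H^*$, so it implies (11). ∎
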